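\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Online Multi-Armed Bandit with an Arbitrary Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online multi-armed bandit problem of Roy, Thirumalai and Zurier, Bernoulli bandits with i.i.d.\ means arrive in a stream, a bandit that has been left cannot be revisited, and the player minimizes the expected loss of $K$ pulls. Those authors asked how far one can go in learning the distribution of the means on the fly. We answer this question with no assumption on the distribution. Compare with an informed player who knows the distribution and has $n$ bandits, where $2\le n\le\sqrt K$. With the same number of bandits, every strategy is worse by a power of $K$ on some distribution. A modestly longer stream removes this gap: we prove that
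\[
\Theta\left(n+\sqrt{\frac{n\log K}{\log(2+(\log K)/n)}}\right)
\]
bandits are necessary and sufficient for a single strategy to be within a constant factor of the informed player on every distribution. In particular, $O(n)$ bandits suffice when $n\ge\log K$. If the informed player may also revisit bandits, as in the classical Bayesian problem, the answer is the same with the first term replaced by $n\log\log K$. Our strategy never estimates the distribution. It lowers a threshold, records how long each step takes, and then replays the record backwards.
\end{abstract}

\section{Introduction}

In a Bayesian multi-armed bandit problem, a player divides $K$ pulls among bandits whose means are drawn independently from a distribution $F$. Whether a bandit is worth keeping depends on how good the untried ones are likely to be, so optimal strategies depend on $F$. Three lines of work bear on what can be done without this knowledge.

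\begin{itemize}
\item In the \emph{infinite-armed bandit problem} \cite{BCZHS}, new bandits never run out. Asymptotically optimal strategies are available when $F$ has a known power-law tail \cite{BP,CH}. For unknown $F$, one can attain the best long-run average \cite{HPR}, and one can come within a logarithmic factor of optimal if a single pull reveals the mean \cite{DS}. Chan and Hu \cite{CH} propose an empirical threshold and analyze an idealized version of it for power-law tails.
\item In \emph{optimal stopping with an unknown distribution}, a finite stream of values is observed exactly and for free. For rewards, the best ratio to the expected maximum is $1/e$ \cite{CDFS}, and asymptotic optimality is possible over suitable nonparametric classes \cite{GZ}. Costs are much harder \cite{LM}. For costs in $[1,b]$, Li and Wu \cite{LW} show that the best ratio to the expected minimum grows as a power of $b$.
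\item \emph{Competition complexity}, following Bulow and Klemperer \cite{BK}, asks how many extra arrivals make up for a handicap. Brustle et al.\ \cite{BCDV} show that a player who knows the distribution needs $\Theta(n\log\log(1/\varepsilon))$ rewards to come within $1+\varepsilon$ of the best of $n$. Azar and Biran \cite{AB} study the corresponding question for costs.
\end{itemize}

\subsection{Our Problem}

We work in the model of Roy, Thirumalai and Zurier \cite{RTZ}, where the stream is finite and the observations are both noisy and costly. There are $N$ Bernoulli bandits, presented in order. The player may pull the current bandit or leave it forever, and any pulls that remain at the last bandit must be spent there. The paper \cite{RTZ} gives strategies within a constant factor of optimal when $F$ behaves like a power near $0$. It allows $F$ to be unknown within an equicontinuous family with finitely many possible exponents. Its first open problem is to learn $F$ under fewer constraints, or to show that this is impossible.

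We remove all constraints on $F$. The task is then impossible on a stream of the same length, but possible on a longer one, and we determine the required length up to a constant factor.

\subsubsection{Motivation}
The natural approach is to estimate the left tail of $F$ and then play as if the estimate were correct. This meets two obstacles. A general $F$ has no tail parameter to estimate, and measuring many means accurately can cost more than the whole optimal loss. In addition, the optimal loss per pull can be exponentially small in the number of bandits, so even exponentially unlikely learning errors matter. The second obstacle is responsible for the square-root term in our answer.

\subsubsection{An Application to Crowdsourcing}
In the application proposed in \cite{RTZ}, bandits are workers, pulls are tasks, and losses are mistakes. A requester who is new to a platform does not know how worker quality is distributed. Our result measures the value of that knowledge in workers. Once the pool is at least logarithmic in the number of tasks, a constant-factor larger pool substitutes for it, although the constant we obtain is large.

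\subsection{Notation and Definitions}

Throughout, $F$ is a distribution on $[0,1]$, $p$ is a draw from it, and $F(y)=\PP(p\le y)$. Logarithms are natural. Bandit $i$ has mean $p_i$ and carries an infinite sequence of flips, which given $p_i$ are independent and are heads with probability $p_i$. Different bandits are independent. A pull reveals the next flip, and a head costs $1$. Strategies may be randomized.

\begin{definition}[Loss and benchmarks]
The loss $L_S(F)$ of a strategy $S$ is its expected number of heads in $K$ pulls. We write $\OPT_F(n,K)$ for the least loss of an online strategy on $n$ bandits, and $\OPT^*_F(n,K)$ for the least loss when the $n$ bandits may be revisited freely. In both cases the strategy may be tailored to $F$.
\end{definition}

\begin{definition}[Required length of the stream]
Let $N_R(n,K)$ be the least $N$ for which one online strategy $S$ on $N$ bandits satisfies $L_S(F)\le R\cdot\OPT_F(n,K)$ for every $F$. Define $N^*_R(n,K)$ in the same way using $\OPT^*_F(n,K)$.
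\end{definition}

We use the functions
\[
g(y)=\E\min(p,y),\qquad h(y)=y-g(y)=\E(y-p)^+=\int_0^yF(x)\,dx\qquad(y\ge0).
\]
Both are nondecreasing, $g$ is concave, and $h$ is convex. We also use the nonincreasing sequences
\[
\eta_0=1,\qquad \eta_{k+1}=g(\eta_k),\qquad\qquad \mu_k=\E\min(p_1,\dots,p_k).
\]
The $\eta_k$ are the $\beta$ and $\eta$ numbers of \cite{RTZ}, now for a general $F$.

\begin{example}
For the uniform distribution, $\eta_n\sim2/n$ and $\mu_n=1/(n+1)$. If $F$ has mass $\delta$ at $1$ and the rest at $0$, then $\eta_n=\mu_n=\delta^n$. A single strategy has to cope with both kinds of decay.
\end{example}

Our main result is stated in terms of
\[
\Delta=\Delta(n,K)=\sqrt{\frac{n\log K}{\log(2+(\log K)/n)}}.
\]
This quantity is at most $n$ when $n\ge\log K$. For fixed $n$ it has order $\sqrt{\log K/\log\log K}$.

\begin{theorem}[The price of an unknown distribution]\label{main}
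Fix $R\ge20$. For all sufficiently large $K$ and all $2\le n\le\sqrt K$,
\[
N_R(n,K)=\Theta(n+\Delta),\qquad N^*_R(n,K)=\Theta(n\log\log K+\Delta),
\]
with constants that depend only on $R$.
\end{theorem}

The upper bounds hold for every $n\ge2$. With $N$ of the same order, the strategy also has loss at most $1+\varepsilon$ times the benchmark plus $3N$ (Theorem \ref{upper}). We first estimate the benchmarks, then prove the lower bounds, and then construct the strategy.

\section{Known Distribution: The Two Benchmarks}\label{known}

\subsection{Lower bounds from fixed payout bandits}

As in \cite{RTZ}, we begin by showing the player the mean of each bandit on arrival.

\begin{lemma}\label{fixed}
For every $F$ we have $\OPT_F(n,K)\ge K\eta_n$, $\OPT_F^*(n,K)\ge K\mu_n$, and $\mu_n\le\eta_n$.
\end{lemma}
\begin{proof}
Let $\mathcal F_i$ be generated by the player's randomness and the means and flips of the first $i$ bandits. Since $p_{i+1}$ is independent of $\mathcal F_i$, backward induction \cite{Moser} shows that $\eta_n$ is the minimum of $\E p_\tau$ over stopping times $1\le\tau\le n$. Under an online strategy, the index of the bandit that receives any given pull is such a stopping time. This proves the first claim. The other two hold because any selected mean is at least $\min_{i\le n}p_i$.
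\end{proof}

The two sequences can also be compared in the opposite direction. The first half of the proof follows Li and Wu \cite{LW}; the full proof is in Appendix \ref{appA}.

\begin{lemma}\label{etamu}
Let $n\ge2$, $K\ge16$ and $0<\varepsilon\le1$. If $\ell\ge n(\log\log K+13/\varepsilon)$, then $\eta_\ell\le(1+\varepsilon)\mu_n+1/K$.
\end{lemma}

\subsection{Bounds that include the cost of searching}

Lemma \ref{fixed} ignores the heads spent on finding a good bandit. The next bound says that if any strategy has small loss, then good bandits cannot be too rare. For an integer $u\ge0$, let $q(u)=\E[1-(1-p)^u]$ be the probability that a new bandit has a head among its first $u$ flips.

\begin{theorem}[A bound for any number of bandits]\label{search}
Suppose that some strategy, on any number of bandits and with revisits allowed, has loss $L>0$. Then for every $\theta\ge2L/K$,
\[
\frac{h(\theta)}{\theta}\ge\frac{q(K)}{4L}.
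\]
\end{theorem}
\begin{proof}
Let $k_i$ be the number of pulls given to bandit $i$. Condition on the player's randomness and on the means and flips of all other bandits. Let $u\le K$ be the value that $k_i$ takes if all flips of bandit $i$ are tails.

If the first $u$ flips are tails, then $k_i=u$. Otherwise the play agrees with the all-tails play until the first head, so that head is drawn. Hence bandit $i$ contributes at least $q(u)$ to the conditional loss, and
\[
\E[k_i\mid p_i]\le u+K\bigl(1-(1-p_i)^u\bigr).
\]
The right side is nondecreasing in $p_i$, while $(\theta-p_i)^+$ is nonincreasing. By Chebyshev's association inequality,
\[
\E[k_i(\theta-p_i)^+]\le h(\theta)\bigl(u+Kq(u)\bigr)\le\frac{2Kh(\theta)}{q(K)}\,q(u).
\]
The last step uses $q(K)\le1$ and $q(u)\ge(u/K)q(K)$, which holds because $q$ is concave and $q(0)=0$. Removing the conditioning and summing over $i$ gives
\[
\frac{K\theta}2\le K\theta-L=\E\sum_ik_i(\theta-p_i)\le\frac{2Kh(\theta)}{q(K)}\,L.\qedhere
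\]
\end{proof}

For the lower bounds we need an informed strategy that does well on our hard distributions. It is given in Appendix \ref{appA}.

\begin{lemma}\label{informed}
Let $n\le\sqrt K$ and $\theta\ge K^{-1/4}$. If $F$ is supported on $[0,x]$ with $x\le 1$, and $x\,\PP(p>\theta)^n\le\theta$, then $\OPT_F(n,K)\le7K\theta$.
\end{lemma}

\section{Unknown Distribution: Lower Bounds}\label{lower}

In this section $2\le n\le\sqrt K$, and $S$ is an arbitrary online strategy on $N$ bandits. Let $\tau$ be the index of the bandit that receives a uniformly random one of the $K$ pulls. Then $L_S(F)=K\E p_\tau$. Given all the means, the probability that $\tau=i$ is a function of $p_1,\dots,p_i$ alone, and this function does not depend on $F$.

We first show that the stream must be about twice as long as that of the informed player, or longer.

\begin{theorem}[Short streams]\label{short}
Let $0<s<1$ and $\lceil N/2\rceil\le(1-s)n$. There is an $F$ with
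\[
\frac{L_S(F)}{\OPT_F(n,K)}\ge\frac{K^{s^2/8}}{14}.
\]
In particular, if $N\le n$, then the ratio is at least $K^{1/72}/14$ for some $F$.
\end{theorem}
\begin{proof}
Put $d=\lfloor N/2\rfloor$ and $x=K^{-s/8}$. Let $F_1$ have mass $x^{1/n}$ at $1$ and the rest at $x$.

Suppose that $\PP(\tau>d)\ge1/2$ under $F_1$. Independently of this event, the last $N-d$ means all equal $1$ with probability $x^{(N-d)/n}\ge x^{1-s}$. So $L_S(F_1)\ge Kx^{1-s}/2$. Lemma \ref{informed} with $\theta=x$ gives $\OPT_{F_1}(n,K)\le7Kx$, and the ratio is at least $x^{-s}/14$.

Otherwise $\PP(\tau\le d)>1/2$ under $F_1$. Let $F_2$ draw from $F_1$ with probability $\gamma=K^{-1/(4n)}$ and be $0$ otherwise. With probability $\gamma^d\ge K^{-(1-s)/4}$, the first $d$ means are all drawn from $F_1$. Given this, $p_\tau\ge x$ with probability at least $1/2$. So $L_S(F_2)\ge xK^{(3+s)/4}/2$. Lemma \ref{informed} with $\theta=K^{-1/4}$ gives $\OPT_{F_2}(n,K)\le7K^{3/4}$, and the ratio is at least $K^{s/8}/14$.

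For $N\le n$ we may take $s=1/3$.
\end{proof}

The term $\Delta$ comes from a stream whose bandits get steadily worse. Wherever the player stays, there is a distribution under which the bandits at that place were merely a run of bad luck.

\begin{theorem}[Worsening streams]\label{worse}
If $N\ge n$, there is an $F$ with
\[
\frac{L_S(F)}{\OPT_F(n,K)}\ge\frac17\,K^{n/(32N)}\left(\frac n{8N}\right)^{N+1}.
\]
\end{theorem}
\begin{proof}
Cut the stream into $b$ blocks of $d=\lfloor n/2\rfloor$ bandits, the last block possibly shorter. Since $d\ge n/3$, we have $b\le4N/n$. Put
\[
\Lambda=K^{1/(4b)},\qquad x_j=K^{-1/4}\Lambda^j\quad(0\le j\le b).
\]
Consider the sequence of means that equals $x_j$ throughout block $j$, for $1\le j\le b$. Given this sequence, some block $j$ contains $\tau$ with probability at least $1/b$. The same is then true for every sequence that agrees with it on the first $j$ blocks.

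Let $F$ have mass $\delta=\Lambda^{-1/n}/2$ at $x_j$, with the rest divided equally among $x_0,\dots,x_{j-1}$. Each of the latter has mass at least $1/(2b)$. The first $j$ blocks therefore agree with our sequence with probability at least $(2b)^{-N}\Lambda^{-d/n}\ge(2b)^{-N}\Lambda^{-1/2}$. Thus
\[
L_S(F)\ge\frac{Kx_j\Lambda^{-1/2}}{b(2b)^N}\ge\frac{Kx_{j-1}\Lambda^{1/2}}{(2b)^{N+1}}.
\]
Since $x_j\delta^n\le x_{j-1}$, Lemma \ref{informed} gives $\OPT_F(n,K)\le7Kx_{j-1}$. Now substitute $b\le4N/n$.
\end{proof}

The last bound concerns the benchmark with revisits, and it holds even if $S$ knows $F$. The distribution is a variant of the one in \cite{LW}. We use the theorem of Audibert and Bubeck \cite{MOSS} that, with $n$ freely revisitable bandits and payouts in $[0,1]$, there is a strategy whose expected loss is at most $K\min_ip_i+49\sqrt{nK}$ for all means $p_1,\dots,p_n$.

\begin{theorem}[The cost of never returning]\label{return}
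There is an $F$ with
\[
\frac{L_S(F)}{\OPT^*_F(n,K)}\ge\frac1{52}\exp\left(\frac{16^{-N/n}\log K}4\right).
\]
\end{theorem}
\begin{proof}
Put $x=K^{-1/4}$, and let $\PP(p\ge y)=(x/y)^{3/(2n)}$ for $x\le y\le1$. Then $\mu_n\le x+\int_x^\infty(x/y)^{3/2}dy=3x$. Since $\sqrt{nK}\le Kx$, we get $\OPT_F^*(n,K)\le52Kx$.

On the other hand, $\eta_k\in[x,1]$ and $\eta_{k+1}\ge\eta_k\PP(p\ge\eta_k)$. Hence
\[
\log\frac{\eta_{k+1}}x\ge\left(1-\frac3{2n}\right)\log\frac{\eta_k}x\ge16^{-1/n}\log\frac{\eta_k}x .
\]
Iterate from $\eta_0=1$ and use $L_S(F)\ge K\eta_N$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Suppose that $L_S(F)\le R\cdot\OPT_F(n,K)$ for all $F$. For large $K$, Theorem \ref{short} gives $N>n$. Put $c=N/n$ and $\lambda=(\log K)/n$, so that $\Delta/n=\sqrt{\lambda/\log(2+\lambda)}$. Theorem \ref{worse} gives
\[
\frac{\log K}{32c}\le(N+1)\log(8c)+\log(7R),
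\]
and so $\lambda\le C_Rc^2\log(8c)$ for a constant $C_R$. Either $c\ge2+\lambda$, or $\log(8c)\le4\log(2+\lambda)$. In both cases $c=\Omega(\Delta/n)$. This proves $N_R=\Omega(n+\Delta)$.

Since $\OPT^*_F\le\OPT_F$, we have $N_R^*\ge N_R$. Theorem \ref{return} adds
\[
N^*_R\ge n\log_{16}\frac{\log K}{4\log(52R)}=\Omega(n\log\log K).\qedhere
\]
\end{proof}

\section{Unknown Distribution: An Optimal Strategy}\label{strategy}

We assemble the strategy from \emph{procedures}, which we describe as though pulls were unlimited. A procedure either \emph{settles} on a bandit, meaning that it never leaves it, or \emph{fails} by leaving all the bandits it uses. Its \emph{cost} is the expected number of heads in its first $K$ pulls, or in all its pulls if it fails earlier. If we run $Q$ on new bandits whenever $P$ fails, the cost is at most
\begin{equation}\label{compose}
\operatorname{cost}(P)+\PP(P\text{ fails})\operatorname{cost}(Q).
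\end{equation}
No procedure below depends on $F$.

In the analysis we assume that $p>0$ almost surely. This loses nothing in the final bounds. Replacing $p$ by $\max(p,\delta)$ changes the loss of any strategy by at most $K^2\delta$, and changes $\eta_n$ and $\mu_n$ by at most $\delta$, so we may let $\delta\to0$.

\subsection{Three ways to examine a bandit}

For a bandit of mean $p$, let $X_t$ be the number of heads in its first $t$ flips, and let $G_k$ be the position of its $k$th head.

The \emph{line test at $\theta$} rejects the bandit at the first $t$ with $X_t>\theta t$. In $t$ pulls it yields at most $\theta t$ heads, plus one if it rejects. Given $p$, the averages $X_t/t$ form a reverse martingale, so the maximal inequality gives, for $\theta>0$,
\begin{equation}\label{line}
\PP(\text{the line test at $\theta$ ever rejects}\mid p)\le p/\theta.
\end{equation}

The \emph{score} of the bandit is $Z=1/(G_2-1)$, and it costs two heads to observe. This is Haldane's estimator \cite{Haldane}, a relative of the reciprocal run length used in \cite{RTZ}. We have $\E[Z\mid p]=\sum_{t\ge2}p^2(1-p)^{t-2}=p$ and $\E[1/Z\mid p]\le2/p$. The inequalities of Jensen and Markov give, for the scores of $k$ different bandits and for $z>0$,
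\begin{equation}\label{score}
\E\min(Z_1,\dots,Z_k)\le\mu_k,\qquad\PP(Z\le z\mid p)\le2z/p.
\end{equation}

The third tool is a test that rarely rejects late, whatever the mean. Its bar relaxes slightly at each checkpoint. Growing sample sizes and moving thresholds of this kind appear in \cite{AW,GS}. Fix $0<\alpha\le1/10$ and put $B=\lceil960/\alpha^2\rceil$. For $r=0,1,2,\dots$, \emph{checkpoint $r$} is the arrival of head number $B8^r$. The \emph{checkpoint test at $\theta$} rejects at the first checkpoint $r$ where
\[
\frac{B8^r}{G_{B8^r}}>\theta\exp(-\alpha2^{-r}).
\]
It \emph{accepts} if it never rejects. Let $a(\theta)$ be the probability that it accepts a new bandit. The following facts are proved in Appendix \ref{appB}.

\begin{lemma}\label{test}
Let $\rho_r$ be the probability that the checkpoint test at $\theta$ rejects a new bandit at checkpoint $r$.
\begin{enumerate}
\item[(i)] $\sum_{r\ge1}8^r\rho_r\le1/10$. Hence the heads drawn on the event of rejection have expectation at most $2B$.
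\item[(ii)] $a(\theta)\ge F(e^{-2\alpha}\theta)/2$.
\item[(iii)] $\E[X_K\one\{\text{the test accepts}\}]\le K\theta\,a(\theta)$.
\end{enumerate}
\end{lemma}

\subsection{Descending and replaying}

An informed player with fixed payout bandits uses the rising thresholds $\eta_{n-1},\eta_{n-2},\dots,\eta_0$. These linger where good bandits are rare and move quickly where they are common. We can produce a similar schedule without knowing $F$. Lower a threshold each time a bandit beats it, and the waiting times will have the right lengths, in reverse order.

For an integer $\ell\ge1$, put $m=\lceil8/\alpha\rceil(\lceil32/\alpha^2\rceil+1)\ell$. The \emph{replay procedure} has three steps, each on new bandits.

\begin{enumerate}
\item \emph{Calibrate.} Score $2\ell$ bandits. Let $\theta_0$ be $100$ times the $\ell$th largest score, and put $\theta_j=e^{-\alpha j}\theta_0$.
\item \emph{Descend.} Go through $m$ bandits, starting at level $0$. Give the $s$th bandit tried at level $j$ the checkpoint test at $\theta_j$, but leave it at checkpoint $\lfloor\log_8s\rfloor$ at the latest. If it has not been rejected at or before that checkpoint, record $T_j=s$ and move to level $j+1$. Let $J$ be the level after all $m$ bandits.
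\item \emph{Replay.} For $j=J-1,J-2,\dots,0$ in turn, give the full checkpoint test at $\theta_j$ to $T_j$ bandits. Then give the full test at $\theta_0$ to $m$ more. In this step a bandit is left only when it is rejected.
\end{enumerate}

The descent follows a slowed version of the recursion for $\eta_k$. The next lemma, proved in Appendix \ref{appB}, says that the slowdown is harmless.

\begin{lemma}\label{slow}
Let $\psi(y)=y-\frac\alpha4h(y)$. For every $z>0$, its $m$th iterate satisfies $\psi^m(z)\le(1+\alpha)\eta_\ell+e^{-4\ell}z$.
\end{lemma}

\begin{theorem}[The replay procedure]\label{replay}
For every $\varepsilon>0$ there are an $\alpha$ and an integer $A$ such that the following holds for all $\ell\ge A$, all $K$ and all $F$. The replay procedure uses at most $A\ell$ bandits, fails with probability at most $2\cdot4^{-\ell}$, and has cost at most $(1+\varepsilon)K\eta_\ell+A\ell$.
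\end{theorem}
\begin{proof}
The procedure uses at most $2\ell+3m$ bandits.

\emph{Failure.} Let $x$ be the least number with $F(x)\ge1/32$. By \eqref{score},
\[
\PP(Z\le x/64)\le\PP(p<x)+1/32\le1/16.
\]
So the $\ell$th largest score is at most $x/64$ with probability at most $\binom{2\ell}\ell16^{-\ell}\le4^{-\ell}$. Otherwise $e^{-2\alpha}\theta_0\ge x$, and Lemma \ref{test}(ii) gives $a(\theta_0)\ge1/64$. The last $m$ bandits are then all rejected with probability at most $e^{-m/64}\le4^{-\ell}$.

\emph{Counting heads.} Let $\Theta$ be the threshold at which the procedure settles, with $\Theta=0$ if it fails. Calibration yields $4\ell$ heads. In the descent, the rejected bandits yield at most $2Bm$ heads in expectation. The bandit that completes level $j$ yields at most $BT_j$ heads, and these amounts sum to at most $Bm$. By Lemma \ref{test}(i) and (iii), the replay contributes at most $4Bm+K\E\Theta$. Thus
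\begin{equation}\label{heads}
\operatorname{cost}\le4\ell+7Bm+K\E\Theta.
\end{equation}

\emph{The descent goes far enough.} The $\ell$th largest score is the minimum over some set of $\ell$ scores. Summing \eqref{score} over all such sets gives $\E\theta_0\le100\cdot4^\ell\mu_\ell\le100\cdot4^\ell\eta_\ell$.

Let $y_t$ be $e^{-2\alpha}$ times the threshold after $t$ bandits of the descent. Given the past, the next bandit completes the level with probability at least $F(y_t)/2$. Since $1-e^{-\alpha}\ge\alpha/2$ and $h(y)\le yF(y)$,
\[
\E[y_{t+1}\mid\text{past}]\le y_t-\tfrac\alpha4y_tF(y_t)\le\psi(y_t).
\]
The function $\psi$ is concave and nondecreasing, so Jensen's inequality gives $\E y_m\le\psi^m(\E y_0)$. By Lemma \ref{slow},
\begin{equation}\label{descent}
\E\theta_J\le e^{3\alpha}\eta_\ell+e^{-4\ell}\E\theta_0\le\bigl(e^{3\alpha}+100\cdot2^{-\ell}\bigr)\eta_\ell.
\end{equation}

\emph{The replay does not climb far.} Condition on $\theta_0$, and write $a_j=a(\theta_j)$. We may generate the descent by giving each level its own infinite supply of bandits. This defines independent variables $T_0,T_1,\ldots\in\{1,2,\dots,\infty\}$ with
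\[
\{J\le k\}=\{T_0+\dots+T_k>m\}.
\]
Put $W_j=(1-a_j)^{T_j}$ if $T_j<\infty$, and $W_j=0$ otherwise. Given the descent, $W_j$ is the probability that all $T_j$ replayed tests at a level $j<J$ reject.

We claim that $\E W_j\le0.6$. Let $T_j'\ge T_j$ be the position of the first bandit in the supply of level $j$ that the full test would accept. If $a_j>0$, then $T'_j$ is geometric and
\[
\E(1-a_j)^{T'_j}=\frac{1-a_j}{2-a_j}\le\frac12.
\]
If $a_j=0$, then $T_j'=\infty$. In either case $\E[W_j\one\{T_j=T_j'\}]\le1/2$. If $T_j<T'_j$, then for some $r\ge1$ and $s<8^r$, the full test rejects the $s$th bandit at checkpoint $r$. By Lemma \ref{test}(i) this has probability at most $1/10$. The claim follows.

To settle at $\theta_i$ when $J=k>i$, the replay must get through all levels strictly between $i$ and $k$. The indicator of $\{J\le k\}$ is nondecreasing in $T_0,\dots,T_k$, and each $W_j$ is nonincreasing in $T_j$. Harris's inequality \cite{Harris} says that a nondecreasing and a nonincreasing bounded function of independent variables are nonpositively correlated. Therefore
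\[
\PP(J=k,\ \Theta=\theta_i)\le\E\Bigl[\one\{J\le k\}\prod_{i<j<k}W_j\Bigr]\le\PP(J\le k)\,0.6^{\,k-i-1}.
\]
Put $d=\lceil\alpha^{-1/2}\rceil$, and separate the cases $k-i\le d$ and $k-i>d$. This gives
\[
\E\Theta\le e^{\alpha d}\,\E\theta_J+\sum_{k\ge0}\theta_k\PP(J\le k)\sum_{s>d}e^{\alpha s}0.6^{\,s-1}.
\]
The sum over $k$ equals $\E\sum_{k\ge J}\theta_k\le(2/\alpha)\E\theta_J$. The sum over $s$ is at most $4(2/3)^d$, because $0.6e^\alpha\le2/3$. Removing the conditioning on $\theta_0$, we obtain
\begin{equation}\label{ascent}
\E\Theta\le\Bigl(e^{\alpha d}+\frac8\alpha(2/3)^d\Bigr)\E\theta_J.
\end{equation}

The factor in \eqref{ascent} tends to $1$ as $\alpha\to0$. Choose $\alpha$ small and then $A$ large. Then \eqref{descent} and \eqref{ascent} give $\E\Theta\le(1+\varepsilon)\eta_\ell$, and \eqref{heads} finishes the proof.
\end{proof}

\subsection{Recovering from failure}

If $\ell\ge\log K$, a failure of the replay procedure costs only $O(1)$ in expectation, whatever we do next. For shorter streams we need more care. The guiding observation is that a step reached with tiny probability can afford to be very inefficient. We use a first step that is inefficient by a factor $2^{\ell+1}$ but fails with much smaller probability than the replay procedure, and a second step that never fails.

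For $2\le n\le\ell$, the \emph{recovery procedure} is as follows.

\begin{enumerate}
\item \emph{Rank.} Score up to $\ell$ bandits. Settle on the current one as soon as at least $n$ earlier scores from this step are larger than its score. Break ties by independent uniform labels.
\item \emph{Climb.} Put $b=\lfloor\ell/n\rfloor$ and $x_j=K^{j/b-1}$ for $0\le j\le b$. For $j=0,\dots,b-1$ in turn, give the line test at $x_j$ to $n$ new bandits. If all of them are rejected at every level, settle on one more bandit.
\end{enumerate}

\begin{lemma}\label{recover}
The recovery procedure uses at most $2\ell+1$ bandits, never fails, and has cost at most
\[
3\ell+1+K\mu_n\left(2^{\ell+1}+\ell K^{2n/\ell}\left(\frac{en}\ell\right)^{\ell}\right).
\]
\end{lemma}
\begin{proof}
Scoring yields at most $2\ell$ heads. If the first step settles on bandit $t$, then $Z_t\le\min_{i\in U}Z_i$ for some set $U$ of $n$ earlier bandits. For each of the $\binom\ell{n+1}\le2^\ell$ pairs $(t,U)$, the two parts of \eqref{score} give
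\[
\E\bigl[p_t\one\{Z_t\le\min_{i\in U}Z_i\}\bigr]\le2\,\E\min_{i\in U}Z_i\le2\mu_n.
\]
So the pulls made after settling in the first step contribute at most $2^{\ell+1}K\mu_n$.

The rank of the $t$th score among the first $t$ is uniform, and these ranks are independent. Hence the second step is reached with probability
\[
\prod_{t=n+1}^\ell\frac nt\le\frac{n^\ell}{\ell!}\le\left(\frac{en}\ell\right)^\ell .
\]
Suppose it is reached. Let $j^*$ be the last level it uses, with $j^*=b$ if it reaches the extra bandit. Its first $K$ pulls yield at most $\ell+Kx_{j^*}$ heads. For $j^*>j$ to hold, the bandit of smallest mean at level $j$ must be rejected. By \eqref{line} this has probability at most $\mu_n/x_j$. Since $\ell/(2n)\le b\le\ell$,
\[
\E x_{j^*}\le\frac1K+\sum_{j<b}x_{j+1}\frac{\mu_n}{x_j}\le\frac1K+\ell K^{2n/\ell}\mu_n.
\]
Adding the contributions proves the lemma.
\end{proof}

The product $K^{2n/\ell}(en/\ell)^\ell$ has the same shape as the lower bound in Theorem \ref{worse}. This is why the two bounds meet at $\Delta$.

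\subsection{An optimal strategy for all $K$}

So far we have paid a constant number of heads per bandit. That is too much when the stream is much longer than the optimal loss. We therefore open with a rule that usually prevents the procedures from starting in that case. Its threshold $i/K$ is the one in the idealized algorithm of Chan and Hu \cite{CH}.

\begin{lemma}\label{opening}
Let $P$ be a procedure that uses at most $N'$ bandits, never fails, and has cost at most $KV+H$ on $F$, where $V\ge0$ and $1\le H\le N-N'$. Number the first $N_0=N-N'$ bandits $0,\dots,N_0-1$. Let $S$ give bandit $i$ the line test at $i/K$, and run $P$ if all $N_0$ are rejected. Then for every $n\ge1$,
\[
L_S(F)\le KV+\min\{3N,\ 18\,\OPT_F^*(n,K)\}.
\]
\end{lemma}
\begin{proof}
Imagine the line tests continuing on an auxiliary infinite stream after bandit $N_0-1$. Let $I$ be the least $i\ge1$ such that bandit $i$ is never rejected, and put $I'=\min(I,N_0)$. Let $\mathcal E$ be the event that bandit $0$ has a head in its first $K$ flips. It has probability $q(K)$ and is independent of $I$.

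Outside $\mathcal E$ there is no loss. On $\mathcal E$, the line tests reject at most $I'$ bandits and use thresholds at most $I'/K$, so they yield at most $2I'$ heads. The procedure $P$ starts only on $\mathcal E\cap\{I\ge N_0\}$, and $H\,\PP(I\ge N_0)\le\E I'$. Therefore
\[
L_S(F)\le KV+3q(K)\,\E I'.
\]
Clearly $q(K)\E I'\le N$. Now put $L=\OPT^*_F(n,K)$. For $i\ge2L$ and $\theta=i/K$, \eqref{line} and Theorem \ref{search} show that bandit $i$ is never rejected with probability at least
\[
\E(1-p/\theta)^+=\frac{h(\theta)}\theta\ge\frac{q(K)}{4L}.
\]
These events are independent, so $\E I\le2L+4L/q(K)$. Hence $q(K)\E I'\le6L$.
\end{proof}

\begin{theorem}[One strategy for every distribution]\label{upper}
For every $0<\varepsilon\le1$ there is a $C_\varepsilon$ such that the following holds for all $n\ge2$ and $K\ge16$.
\begin{enumerate}
\item[(a)] If $N\ge C_\varepsilon(n+\Delta)$, there is an online strategy $S$ on $N$ bandits such that for every $F$,
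\[
L_S(F)\le(1+\varepsilon)K\eta_n+\min\{3N,\ 18\,\OPT^*_F(n,K)\}.
\]
\item[(b)] If $N\ge C_\varepsilon(n\log\log K+\Delta)$, the same holds with $\mu_n$ in place of $\eta_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\alpha$ and $A$ from Theorem \ref{replay} with $\varepsilon/4$ in place of $\varepsilon$, and put $\ell=\lfloor N/(2A+9)\rfloor$. If $C_\varepsilon$ is large enough, then $\ell\ge A$, $6\cdot2^{-\ell}\le\varepsilon/4$ and $\ell\ge10(n+\Delta)$. In case (b) we also have $\ell\ge n(\log\log K+52/\varepsilon)$.

We first check that
\begin{equation}\label{balance}
K^{2n/\ell}(en/\ell)^\ell\le1.
\end{equation}
With $c=\ell/n$ and $\lambda=(\log K)/n$, this says $c^2\log(c/e)\ge2\lambda$. Put $u=\sqrt{\lambda/\log(2+\lambda)}$, so that $c\ge10(1+u)$. We have $3(1+u)\ge(2+\lambda)^{1/4}$: this is clear for $\lambda\le2$, and for $\lambda\ge2$ it follows from $\log(2+\lambda)\le\sqrt\lambda$. Hence $c^2\log(c/e)\ge25u^2\log(2+\lambda)=25\lambda$, which proves \eqref{balance}.

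Let $P$ be the replay procedure, followed on failure by the recovery procedure. It never fails, and it uses at most $N'=(A+3)\ell$ bandits. By \eqref{compose}, \eqref{balance}, Theorem \ref{replay} and Lemma \ref{recover},
\begin{align*}
\operatorname{cost}(P)&\le(1+\tfrac\varepsilon4)K\eta_\ell+(A+4)\ell+2\cdot4^{-\ell}(2^{\ell+1}+\ell)K\mu_n\\
&\le(1+\tfrac\varepsilon4)K\eta_\ell+\tfrac\varepsilon4K\mu_n+(A+4)\ell.
\end{align*}
Put $H=(A+6)\ell\le N-N'$. In case (a), the cost is at most $(1+\varepsilon)K\eta_n+H$, since $\eta_\ell\le\eta_n$ and $\mu_n\le\eta_n$. In case (b), Lemma \ref{etamu} gives $\eta_\ell\le(1+\varepsilon/4)\mu_n+1/K$, so the cost is at most $(1+\varepsilon)K\mu_n+H$. In both cases Lemma \ref{opening} supplies the strategy.
\end{proof}

Take $\varepsilon=1$ and apply Lemma \ref{fixed}. Part (a) gives $L_S(F)\le20\,\OPT_F(n,K)$, and part (b) gives $L_S(F)\le20\,\OPT_F^*(n,K)$. This completes the proof of Theorem \ref{main}.

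\subsection{Two consequences}

The paper \cite{RTZ} also asks about densities that vanish to all orders at $0$, and about payouts other than Bernoulli. For a large class of distributions, including many flat ones, no extra bandits are needed. The proof is in Appendix \ref{appB}.

\begin{corollary}[Streams of the same length]\label{same}
For all $N$ and $K$ there is an online strategy $S$ on $N$ bandits with the following property. If $M>1$ and $F(y/M)\le F(y)/2$ for all $0<y\le1$, then $L_S(F)\le C(M)\,\OPT_F(N,K)$, where $C(M)$ depends only on $M$. The strategy does not depend on $M$.
\end{corollary}

The hypothesis holds for some $M$ whenever $F(y)$ lies between two positive multiples of $y^\beta$ near $0$, for any $\beta>0$. It also holds with $M=2$ for $F(y)=e^{1-1/y}$.

\begin{corollary}[Bounded payouts]
Suppose each bandit has an arbitrary payout distribution on $[0,1]$, and that these distributions are drawn i.i.d.\ from an unknown prior. With $N$ as in Theorem \ref{upper}(a), one online strategy has loss at most $(1+\varepsilon)\OPT+3N$ for every prior, where $\OPT$ is the optimal informed online loss on $n$ bandits. With $N$ as in (b), the informed player may also be allowed revisits.
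\end{corollary}
\begin{proof}
After each payout $y$, flip a coin of bias $y$ and show the result to the strategy of Theorem \ref{upper}. That strategy then faces Bernoulli bandits with the same means, and its expected loss is the true expected loss. The proof of Lemma \ref{fixed} applies to any payouts.
\end{proof}

\section{Conclusion and Future Work}

For general distributions, not knowing $F$ costs a power of $K$ on a stream of the same length. A stream of $\Theta(n+\Delta)$ bandits is necessary and sufficient to reduce this to a constant. With $\Theta(n\log\log K+\Delta)$ bandits, a player who neither knows $F$ nor returns to a bandit is within a constant factor of the classical Bayes-optimal strategy on $n$ bandits.

\subsection{Future Work}
We have not optimized constants. For $n\ge\log K$, it would be interesting to find the least multiple of $n$ that permits a bounded ratio. Theorem \ref{short} shows that it is at least $2$. Our opening rule uses $K$, and we do not know whether the same guarantee is possible for an unknown number of pulls. The case of unbounded payouts with finite first moments, raised in \cite{RTZ}, also remains open.

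\appendix

\section{Proofs of statements in Section \ref{known}}\label{appA}

\subsection{Proof of Lemma \ref{etamu}}
\begin{proof}
Put $\nu=\max(\mu_n,1/K)$. Markov's inequality for the minimum of $n$ means gives $\PP(p>x)^n\le\nu/x$. Since $(n/(n-1))^n\le4$,
\[
g(y)=\int_0^y\PP(p>x)\,dx\le\frac n{n-1}\nu^{1/n}y^{1-1/n}\le(4\nu)^{1/n}y^{1-1/n}.
\]
Thus $\eta_{k+1}/(4\nu)\le(\eta_k/(4\nu))^{1-1/n}$, and so $\eta_k/(4\nu)\le K^{\exp(-k/n)}$. For $k=\lceil n\log\log K\rceil$ we obtain $\eta_k\le4e\nu\le11\nu$.

Now put $\delta=\varepsilon\nu$ and $s=\lceil11/\varepsilon\rceil$, so that $\eta_k\le s\delta$. For $x,v\ge0$ we have $g(x+v)\le x+v\,\PP(p>x)$. Iterating $n$ times with $x=j\delta$ gives
\[
g^n\bigl((j+1)\delta+v\bigr)\le j\delta+(\delta+v)\PP(p>j\delta)^n\le j\delta+v+\delta\,\PP(p>j\delta)^n.
\]
Apply this for $j=s-1,\dots,0$ in turn. The result is
\[
\eta_{k+sn}\le\delta\sum_{j\ge0}\PP(p>j\delta)^n\le\delta+\mu_n\le(1+\varepsilon)\mu_n+\frac1K.
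\]
Finally, $k+sn\le n(\log\log K+13/\varepsilon)\le\ell$.
\end{proof}

\subsection{Proof of Lemma \ref{informed}}
\begin{proof}
Let $X_t$ count the heads in the first $t$ flips of the current bandit. Reject that bandit at the first $t$ with $X_t>\log K+2\theta t$. If the last bandit is rejected, continue to pull it. Up to and including the $n$th rejection, this yields at most $n(\log K+1)+2\theta K$ heads.

If the mean is at most $\theta$, then $\exp(X_t-2\theta t)$ is a supermartingale, because $1+(e-1)\theta\le e^{2\theta}$. Such a bandit is therefore rejected with probability at most $1/K$. So all $n$ bandits are rejected with probability at most $\PP(p>\theta)^n+1/K$. In that case the remaining pulls cost at most $Kx$ in expectation. The total loss is at most
\[
n(\log K+1)+2\theta K+\theta K+1\le3\theta K+\sqrt K(\log K+2)\le3\theta K+4K^{3/4}\le7\theta K,
\]
where we used $\log K\le4(K^{1/4}-1)$.
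\end{proof}

\section{Proofs of statements in Section \ref{strategy}}\label{appB}

\subsection{Proof of Lemma \ref{test}}
\begin{proof}
Condition on the mean $p$. For an integer $k\ge1$ and $0<\delta\le1$, we claim that
\begin{equation}\label{chernoff}
\PP\Bigl(\frac k{G_k}\ge(1+\delta)p\Bigr)\le e^{-\delta^2k/6},\qquad
\PP\Bigl(\frac k{G_k}\le\frac p{1+\delta}\Bigr)\le e^{-\delta^2k/6}.
\end{equation}
The first event implies $X_t\ge k$ for $t=\lfloor k/((1+\delta)p)\rfloor$, where $\E X_t\le k/(1+\delta)$. The second implies $X_t\le k$ for $t=\lceil(1+\delta)k/p\rceil$, where $\E X_t\ge(1+\delta)k$. The multiplicative Chernoff bounds give probabilities at most $e^{-\delta^2k/(3+3\delta)}$ and $e^{-\delta^2k/(2+2\delta)}$. This proves \eqref{chernoff}.

(i) Write $\hat p_r=B8^r/G_{B8^r}$ and $b_r=\theta\exp(-\alpha2^{-r})$. Fix $r\ge1$ and put $\delta=\alpha2^{-r-1}$, so that $b_r\ge(1+\delta)^2b_{r-1}$. Rejection at checkpoint $r$ requires both $\hat p_{r-1}\le b_{r-1}$ and $\hat p_r>b_r$. If $p\ge(1+\delta)b_{r-1}$, the first condition implies $\hat p_{r-1}\le p/(1+\delta)$. Otherwise the second implies $\hat p_r\ge(1+\delta)p$. In either case \eqref{chernoff} bounds the probability by
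\[
\exp(-\delta^2B8^{r-1}/6)=\exp(-\alpha^2B2^r/192)\le e^{-5\cdot2^r}.
\]
Now $\sum_{r\ge1}8^re^{-5\cdot2^r}<1/10$. A rejection at checkpoint $r$ comes with $B8^r$ heads, and $\sum_{r\ge0}B8^r\rho_r\le2B$.

(ii) If $p\le e^{-2\alpha}\theta$, then $b_0\ge(1+\alpha)p$. Rejection at checkpoint $0$ then has probability at most $e^{-\alpha^2B/6}\le e^{-160}$. Later rejections have total probability at most $1/10$, by the proof of (i). So such a bandit is accepted with probability at least $1/2$.

(iii) If $p>\theta$, the test rejects almost surely, by the law of large numbers. Suppose $p\le\theta$. Changing a head to a tail cannot decrease any $G_k$, so acceptance is a decreasing event in the flips. Since $X_K$ is increasing, Harris's inequality gives
\[
\E[X_K\one\{\text{accept}\}\mid p]\le Kp\,\PP(\text{accept}\mid p)\le K\theta\,\PP(\text{accept}\mid p).
\]
Average over $p$.
\end{proof}

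\subsection{Proof of Lemma \ref{slow}}
\begin{proof}
Put $D=\lceil8/\alpha\rceil$ and $k=\lceil32/\alpha^2\rceil\ell$, so that $m=D(k+\ell)$. The sequence $w_t=\psi^{Dt}(z)/(1+\alpha)$ is positive and nonincreasing. Call $w>0$ \emph{small} if $(1+\alpha)g(w)\ge w$. By convexity $h(w)/w=1-g(w)/w$ is nondecreasing. So once some $w_t$ is small, all later ones are.

Suppose $w=w_t$ is not small. Then $h(w)/w>\alpha/(1+\alpha)\ge\alpha/2$, and the same bound holds at $(1+\alpha)w$. One application of $\psi$ already gives $w_{t+1}\le(1-\alpha^2/8)w_t$.

Suppose $w=w_t$ is small. We claim that $w_{t+1}\le g(w)$. If not, all $D$ iterates starting from $(1+\alpha)w$ stay above $(1+\alpha)g(w)\ge w$. Each step then subtracts at least $\alpha h(w)/4$, for a total of at least $2h(w)$. The last iterate is thus at most $(1+\alpha)w-2h(w)\le(1+\alpha)g(w)$, a contradiction.

If $w_k$ is not small, the first case applies $k$ times, and $w_{k+\ell}\le w_k\le e^{-4\ell}w_0$. If $w_k$ is small, the second case applies from then on. Since $g\le\eta_1$ everywhere, we get $w_{k+\ell}\le g^\ell(w_k)\le\eta_\ell$. Multiplying by $1+\alpha$ proves the lemma.
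\end{proof}

\subsection{Proof of Corollary \ref{same}}
\begin{proof}
Integrating the hypothesis gives $h(y/M)\le h(y)/(2M)$ for $y\le1$. Hence
\[
g(g(y/M))\ge y/M-2h(y/M)\ge g(y)/M.
\]
By induction, $\eta_{2k}\ge\eta_k/M$ for all $k\ge0$. Also $F(1/M)\le1/2$, so $\eta_1\ge1/(2M)$. Together these give
\begin{equation}\label{poly}
\eta_k\ge\tfrac12M^{-1-\lceil\log_2k\rceil}\qquad(k\ge1).
\end{equation}

Take $\alpha$ and $A$ from Theorem \ref{replay} with $\varepsilon=1$. If $N<3A^2$, any strategy works: its loss is at most $K$, which is $O_M(K\eta_N)$ by \eqref{poly}. Otherwise put $\ell=\lfloor N/(3A)\rfloor\ge A$. Let $P$ run the replay procedure and, if that fails, settle on the next bandit. Lemma \ref{opening} applies with $N'=A\ell+1$, $H=A\ell$ and $V=2\eta_\ell+2\cdot4^{-\ell}$. It gives
\[
L_S(F)\le2K\eta_\ell+2K4^{-\ell}+18\,\OPT_F^*(N,K).
\]
By \eqref{poly}, $4^{-\ell}=O_M(\eta_\ell)$. Since $N\le6A\ell$, repeated use of $\eta_{2k}\ge\eta_k/M$ gives $\eta_\ell=O_M(\eta_N)$. Lemma \ref{fixed} completes the proof.
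\end{proof}

\end{document}
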